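# Causal Inference in Nonlinear Factor Models without Splitting the Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local principal component analysis adjusts for latent confounders by matching units on one block of noisy proxies and extracting factor loadings from another. This paper asks what the split accomplishes. Under Euclidean matching, removing it biases the loading of the unit at the center of each neighborhood. We derive this bias with its exact constant. It persists when the unit is left out of its own fit, and it can slow a doubly robust estimator from $n^{-1/2}$ to a power of $1/\log n$. When measurement errors are correlated, the bias can survive every split, even though each correlation tends to zero. We then show that no split is needed if each unit borrows the neighborhood of its nearest neighbor. This modification yields higher-order uniform rates and root-$n$ inference for any distance that localizes the confounders. The errors need only form a sub-Gaussian vector, with no independence or mixing across proxies.

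## 1 Introduction

Many noisy measurements of an unobserved confounder can stand in for the confounder itself. Feng (2020) develops this idea for nonlinear factor models. Each unit is matched to its $K$ nearest neighbors, principal component analysis (PCA) is applied to the neighborhood, and the loadings serve as regressors for the outcome and the treatment. Matching and PCA use disjoint blocks of the $p$ proxies.

The split has costs. Each step loses part of the data, the estimate depends on an arbitrary partition, and the blocks need not be independent when errors are correlated. Local PCA is also usually run without a split in manifold learning. One might therefore suspect that the split is only a proof device.

The following table shows otherwise. It gives the error of the estimated treatment effect in the quadratic factor model of Example 4.1, with Euclidean matching.

| Neighborhoods | Split | Measurement errors | Order of the error |
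|---|---|---|---|
| Own | Disjoint blocks | Independent | $n^{-1/2}$ (Feng, 2020) |
| Own | None | Independent | $(\log n)^{-8}$ |
| Own | Any disjoint blocks | Correlations of order $p^{-1/2}$ | $(\log n)^{-8}$ |
| Borrowed | None | Either | $n^{-1/2}$ |

The failure comes from selection. A unit near the edge of unit $i$'s neighborhood is more likely to be admitted if its measurement error resembles the error $u_i$ of unit $i$. Within the neighborhood, noise in the direction $u_i$ is therefore correlated with latent distance from $i$, and PCA tilts the estimated factors toward $u_i$. The loadings of the neighbors remain accurate on average. Unit $i$, however, has noise of length about $\sqrt p$ in exactly that direction, and its loading is the one used for prediction. We call the result *self-matching bias*.

This explanation suggests a remedy. We find the nearest neighbor of $i$, delete $i$ from the sample, and use that neighbor's neighborhood. The error $u_i$ then only selects one of $n-1$ subspaces estimated without it, which is too little freedom to create a bias of this size.

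Section 2 gives the model and Section 3 the procedure. Section 4 derives the bias, locates the threshold at which confidence intervals fail, and validates the remedy. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

The closest work is Feng (2020, 2023), whose model, estimator and smoothness conditions we adopt. Feng (2023) motivates the split by noting that matching would otherwise correlate signal and noise within a neighborhood. Whether the estimator then fails is not determined, and the theorems of both papers assume errors independent across proxies. Deaner, Hsiang and Zeleneev (2025) allow serial dependence and dispense with PCA, but their estimator does not exploit smoothness beyond Lipschitz continuity.

Unsplit local PCA underlies Zhang and Zha (2004) and Cheng and Wu (2013). Kaslovsky and Meyer (2014) and Little, Maggioni and Rosasco (2017) bound the effect of noise on local subspaces and singular values. The bias studied here depends on the direction of the subspace error, which such bounds do not describe. It is akin to the "Einstein from noise" effect in template matching (Henderson, 2013). To our knowledge, its size and its consequences for inference have not been derived.

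The remedy draws on two older ideas: assigning a point to one of finitely many local PCA models (Kambhatla and Leen, 1997), and the description-length argument of adaptive data analysis (Dwork et al., 2015). Our treatment of the doubly robust score uses stability, in the spirit of Chen, Syrgkanis and Austern (2022).

## 2 Basic Framework

We observe an outcome $y_i$, a binary treatment $t_i$ and proxies $x_i\in\mathbb R^p$ for $i\le n$, with $y_i=y_i(t_i)$. A confounder $\alpha_i\in\mathbb R^r$ is unobserved, and

$$x_i=\eta(\alpha_i)+u_i,\qquad y_i(0)=\mu(\alpha_i)+\epsilon_i,\qquad \frac{\varrho_i}{1-\varrho_i}=\exp\{e(\alpha_i)\},$$

where $\varrho_i=\mathbb P(t_i=1\mid\alpha_i)$. The functions $\eta=(\eta_1,\dots,\eta_p)'$, $\mu$ and $e$ are unknown. There are no observed confounders.

The target is $\theta=\mathbb E[y_i(0)\mid t_i=1]$, the counterfactual part of the average effect on the treated. Were $\alpha_i$ observed, its efficient influence function would be

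$$\varphi_i=\varrho^{-1}\big[t_i\{\mu(\alpha_i)-\theta\}+(1-t_i)\exp\{e(\alpha_i)\}\epsilon_i\big],\qquad \varrho=\mathbb P(t_i=1).$$

Matching uses a block $\mathcal C^\dagger$ of $p^\dagger$ proxies, and PCA uses a block $\mathcal C^\ddagger$ of $p^\ddagger$ proxies, with $p^\dagger\asymp p^\ddagger\asymp p$. The blocks are nonrandom and **may overlap or coincide**. Superscripts denote the corresponding subvectors and submatrices.

### 2.1 Notation

Fix an approximation order $m\ge1$. Let $\lambda(z)=(z^q)_{|q|\le m}$ list the $d=\binom{m+r}{r}$ monomials of degree at most $m$, starting with the constant. Let $b_\mu(\alpha),b_e(\alpha)\in\mathbb R^d$ hold the Taylor coefficients of $\mu$ and $e$ at $\alpha$. The rows of $F(\alpha)\in\mathbb R^{p^\ddagger\times d}$ hold those of $\eta_l$, $l\in\mathcal C^\ddagger$. Put

$$\Gamma(\alpha)=F(\alpha)'F(\alpha)/p^\ddagger,\qquad G(\alpha)=\nabla\eta^\dagger(\alpha)'\nabla\eta^\dagger(\alpha)/p^\dagger,$$

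$$h=(K/n)^{1/r},\qquad a=\sqrt{\frac{\log n}{p}},\qquad \gamma=\sqrt{\frac{\log n}{K\wedge p}}+h^{m+1},\qquad \kappa=\frac{\gamma}{h^m}.$$

Here $h$ is the bandwidth, $\gamma$ corresponds to the uniform rate of the split estimator, and $\kappa$ is the noise-to-signal ratio of the weakest local factor. Matrix norms are operator norms unless marked $F$ (Frobenius), and $\mathbb E_n$ is the sample average.

## 3 Outline of Estimation Procedure

### 3.1 Step 1: Neighborhoods and Loadings

Choose a distance $\rho_{ij}$ computed from the matching block. Leading choices are the squared Euclidean distance $\|x_i^\dagger-x_j^\dagger\|^2/p^\dagger$ and the pseudo-max distance $\max_{k\ne i,j}|(x_i^\dagger-x_j^\dagger)'x_k^\dagger|/p^\dagger$ of Zhang, Levina and Zhu (2017). The $K$-NN set of a unit consists of that unit and the $K-1$ others closest to it, with ties broken by index. We compare two definitions of the neighborhood $\mathcal N_i$.

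* **Own neighborhood.** $\mathcal N_i$ is the $K$-NN set of $i$. In the leave-one-out version, $i$ is then removed from it.
* **Borrowed neighborhood.** Let $k(i)\ne i$ be the unit closest to $i$. Then $\mathcal N_i$ is the $K$-NN set of $k(i)$, computed from the sample with unit $i$ deleted.

Let $\widehat Q_i$ contain the $d$ leading right singular vectors of the matrix with rows $x_j^{\ddagger\prime}$, $j\in\mathcal N_i$. The estimated loading of any unit $j$ is $\widehat Q_i'x_j^\ddagger$.

### 3.2 Step 2: Local Regressions

Regress $y_j$ on the loadings by least squares over the untreated members of $\mathcal N_i$. Fit a logit of $t_j$ on the loadings over all of $\mathcal N_i$. Let $\widehat\mu_i$ and $\widehat e_i$ be the two fitted indices at the loading of unit $i$.

### 3.3 Step 3: Counterfactual Analysis

With $\widehat\varrho=\mathbb E_n t_i$, set

$$\widehat\theta=\widehat\varrho^{-1}\mathbb E_n\big[t_i\widehat\mu_i+(1-t_i)\exp(\widehat e_i)(y_i-\widehat\mu_i)\big],$$

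$$\widehat\sigma^2=\widehat\varrho^{-2}\mathbb E_n\big[t_i(\widehat\mu_i-\widehat\theta)^2+(1-t_i)\exp(2\widehat e_i)(y_i-\widehat\mu_i)^2\big].$$

Own neighborhoods with disjoint blocks give the estimator of Feng (2020). We propose borrowed neighborhoods with all proxies in both blocks.

## 4 Main Results

### 4.1 Assumptions

**Assumption 1 (Sampling).** Units are i.i.d. The law of $(\alpha_i,t_i,y_i(0))$ is fixed, and $\sigma^2=\mathbb V[\varphi_i]>0$. The density $f$ of $\alpha_i$ is bounded and bounded away from zero on its compact convex support $\mathcal A$. Given $\alpha_i$, the variables $u_i,\epsilon_i,t_i$ are independent, and for all $v\in\mathbb R^p$, $v_0\in\mathbb R$,

$$\mathbb E[\exp(v'u_i+v_0\epsilon_i)\mid\alpha_i]\le\exp\{C(\|v\|^2+v_0^2)\}.$$

This requires lighter tails than Feng (2020). In exchange, the coordinates of $u_i$ may be dependent, with no ordering or graph structure.

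**Assumption 2 (Smoothness and Signal).** On a fixed open set containing $\mathcal A$, the functions $\mu,e,\eta_1,\dots,\eta_p$ have continuous, uniformly bounded derivatives of orders $0$ to $m+1$. For some $c>0$ and all $\alpha,\tilde\alpha\in\mathcal A$,

$$\Gamma(\alpha)\succeq cI,\qquad \|\eta^\dagger(\alpha)-\eta^\dagger(\tilde\alpha)\|^2\ge c\,p^\dagger\|\alpha-\tilde\alpha\|^2.$$

Moreover, $\kappa\to0$.

The last condition implies $h\to0$ and $\log n=o(K\wedge p)$.

**Assumption 3 (Localization).** For some $C_0$, with probability approaching one, every $K$-NN set has its confounders within $C_0h$ of those of its center. This holds in the full sample and in every sample with one unit deleted.

Lemma A.2 shows that Assumptions 1 and 2 imply Assumption 3 for the pseudo-max distance. The next assumption is used only for Euclidean matching.

**Assumption 4 (Euclidean Design).** We have $u_i=A\nu_i$ for a nonrandom matrix with $\|A\|\le C$. The vector $\nu_i$ is independent of $\alpha_i$ and has independent, standardized, uniformly sub-Gaussian coordinates. The density $f$ is continuous on $\mathcal A$, and

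$$m\in\{1,2\},\qquad p\lesssim K,\qquad h\log n\to0,\qquad ph^4/\log^3n\to\infty.$$

Up to logarithms, the last condition says that noise in the distance is small relative to the squared bandwidth. The bias below therefore arises even though matching is accurate.

### 4.2 Theoretical Results

With $\Sigma=AA'$, define

$$\omega=\frac{\|\Sigma^{\dagger\ddagger}\|_F^2}{p^\dagger p^\ddagger}\lesssim\frac1p,\qquad \tau=\frac1{ph^{m+2}}.$$

The number $\omega$ measures the noise shared by the two blocks. When $\Sigma=I$, it is $0$ for disjoint blocks and $1/p$ without a split.

**Theorem 4.1 (Self-Matching Bias).** *Let Assumptions 1, 2 and 4 hold. Use own Euclidean neighborhoods, with or without leaving unit $i$ out. Then*

$$\widehat\mu_i-\mu(\alpha_i)=\frac{\omega}{h^{m+2}}\,b_\mu(\alpha_i)'\chi(\alpha_i)+O_{\mathbb P}(\gamma)+o_{\mathbb P}(\tau),$$

*and likewise for $\widehat e_i-e(\alpha_i)$ with $b_e$, in each of the following cases.*

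*(a) $m=2$, uniformly over units at distance at least $C_1h$ from the boundary of $\mathcal A$, for a large constant $C_1$. Here*

$$\chi=\frac{(r+2)(r+4)}2\left(\frac{v_rf}{\sqrt{\det G}}\right)^{4/r}\Gamma^{-1}g,$$

*where $v_r$ is the volume of the unit ball and $g$ is defined by $g'\lambda(z)=z'Gz$.*

*(b) $m=1$ and $\mathcal A=[0,1]$, for the unit with the smallest $\alpha_i$. Here $\chi=6f^3G^{-1}\Gamma^{-1}(0,1)'$.*

Unlike smoothing bias, this term grows as the neighborhood shrinks. In case (a) it affects almost every unit. In case (b), $\tau/\gamma\to\infty$ whenever $ph^5\to0$. Thus the uniform rate of the split estimator can be lost even for tangent-space PCA in a linear factor model with an intercept.

Double robustness reduces the bias to a product of two such terms, which need not be negligible.

**Theorem 4.2 (Failure of Inference).** *In the setting of Theorem 4.1(a), suppose $\sqrt n\gamma^2\to0$. Let $\mathsf B=\mathbb E[\{(b_\mu'\chi)(b_e'\chi)\}(\alpha_i)\mid t_i=1]$.*

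*(a) We have $\widehat\sigma^2\to_{\mathbb P}\sigma^2$ and*

$$\widehat\theta-\theta=\mathbb E_n\varphi_i-\frac{\omega^2}{h^8}\mathsf B+o_{\mathbb P}(n^{-1/2}+\tau^2).$$

*(b) Suppose $p\omega$ and $|\mathsf B|$ are bounded away from zero. The coverage of the Wald interval tends to its nominal level if and only if $ph^4/n^{1/4}\to\infty$. It tends to zero if $ph^4/n^{1/4}\to0$.*

The last result shows that borrowing removes the problem without Assumption 4.

**Theorem 4.3 (Inference without Splitting).** *Let Assumptions 1–3 hold. Use borrowed neighborhoods and any blocks, including $\mathcal C^\dagger=\mathcal C^\ddagger=\{1,\dots,p\}$.*

*(a) $\max_i\{|\widehat\mu_i-\mu(\alpha_i)|+|\widehat e_i-e(\alpha_i)|\}=O_{\mathbb P}(\gamma)$.*

*(b) If $\sqrt n\gamma^2\to0$, then $\widehat\theta-\theta=\mathbb E_n\varphi_i+o_{\mathbb P}(n^{-1/2})$ and $\sqrt n(\widehat\theta-\theta)/\widehat\sigma\rightsquigarrow\mathsf N(0,1)$.*

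If the treated outcome satisfies the same conditions, part (a) also gives the rate $\gamma$ for the conditional average treatment effect, uniformly over units.

**Example 4.1.** Let $\alpha_i$ be uniform on $[0,1]$, let $u_i\sim\mathsf N(0,\Sigma)$, and take

$$\eta_l(\alpha)=1+\varpi_l\alpha+\varpi_l^2\alpha^2,\quad \varpi_l=l/p,\qquad \mu(\alpha)=e(\alpha)=\alpha+\alpha^2.$$

Set $m=2$, $K\asymp n^{7/8}$ and $p\asymp\sqrt n\log^4n$. If $\|\Sigma\|$ is bounded, Assumptions 2 and 4 hold, $\sqrt n\gamma^2\to0$, and $\tau\asymp(\log n)^{-4}$.

Let $\mathsf H$ be the second-moment matrix of $(1,\varpi_l,\varpi_l^2)'$ over $\mathcal C^\ddagger$. Its eigenvalues are bounded above and away from zero. Changing the polynomial basis gives

$$b_\mu(\alpha)'\chi(\alpha)=\frac{120}{G(\alpha)}\,(0,1,1)\,\mathsf H^{-1}(\alpha^2,-2\alpha,1)'.$$

Since $b_e=b_\mu$, the constant $\mathsf B$ is the mean square of this function among the treated, and is bounded away from zero.

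* With $\Sigma=I$ and disjoint blocks, Theorem 4.2 of Feng (2020) gives root-$n$ inference.
* With $\Sigma=I$ and no split, $p\omega=1$, so the error has exact order $(\log n)^{-8}$. If $p$ is increased, up to $K$, nominal coverage returns exactly when $p/n^{3/4}\to\infty$.
* Let $p$ be a power of two and $\Sigma=I+\mathsf W/(2\sqrt p)$, where $\mathsf W$ is a symmetric Hadamard matrix. The eigenvalues of $\Sigma$ are $1/2$ and $3/2$, and every off-diagonal entry has square $1/(4p)$. Hence $p\omega=1/4$ for **every** pair of disjoint blocks, and the error again has order $(\log n)^{-8}$.

Borrowed neighborhoods give root-$n$ inference in all three cases.

## 5 Conclusion

Splitting the proxies guards against a real bias, but it is neither necessary nor, under dependent errors, sufficient. Borrowing a neighborhood gives the same protection while using every proxy in both steps.

The exact bias has been derived only for Euclidean matching under Assumption 4. We have not determined whether own neighborhoods under the pseudo-max distance need a split. Theorem 4.3 covers that distance once neighborhoods are borrowed.

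## Appendix: Proofs

### A.1 Additional Notation and Useful Facts

Bounds written with $\lesssim$, $O$ or $o$ hold simultaneously for all units, on an event whose probability tends to one. Let $\mathcal F$ be generated by all the $\alpha_j$ and $u_j$.

Fix $i$, and evaluate $F,\Gamma,G,b_\mu,b_e$ at $\alpha_i$. Put

$$P=F(F'F)^{-1}F',\qquad \Upsilon=\operatorname{diag}(h^{|q|}),\qquad \pi_j=\lambda((\alpha_j-\alpha_i)/h).$$

For $\|\alpha_j-\alpha_i\|\lesssim h$, Taylor's theorem gives

$$x_j^\ddagger=F\Upsilon\pi_j+E_j,\qquad E_j=\xi_j+u_j^\ddagger,\qquad \|\xi_j\|_\infty\lesssim h^{m+1},\qquad \xi_i=0.$$

Stacking over $j\in\mathcal N_i$, we write $X=\Pi\Upsilon F'+E$. We use four facts.

**(F1)** For any family of $n^{O(1)}$ vectors $v$ determined by the confounders and $(u_j)_{j\ne i}$, we have $|v'u_i|\lesssim\|v\|\sqrt{\log n}$. This follows from Assumption 1 and a union bound.

**(F2)** For every set $J$ of at most $K$ units, the matrix $U_J$ of their errors satisfies $\|U_J\|\lesssim\sqrt p+\sqrt{K\log n}$. Indeed, $\tilde v'U_Jv$ is sub-Gaussian for unit vectors $\tilde v,v$. Take a union bound over $1/4$-nets with at most $9^{K+p}$ pairs and over at most $n^K$ sets.

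**(F3)** The same argument for singletons gives $\|u_i\|\lesssim\sqrt p$. With (F1), inner products of the errors of distinct units over either block are $O(pa)$.

**(F4)** Under Assumption 4, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for nonrandom $B$,

$$\mathbb P(|\nu_i'B\nu_i-\operatorname{tr}B|>x)\le2\exp\{-c\min(x^2/\|B\|_F^2,\ x/\|B\|)\}.$$

If $\|B\|\lesssim1$ and $\operatorname{rank}B\le p$, the deviation is therefore $O(pa)$ and has variance $O(p)$.

### A.2 Technical Lemmas

**Lemma A.1.** *Under Assumptions 1 and 2, fix $C_2,c_2>0$. Every set $J$ of at least $c_2K$ units within $C_2h$ of $\alpha_i$ satisfies $\sum_{j\in J}\pi_j\pi_j'\succeq cKI$.*

*Proof.* Let $V(x)$ be the supremum, over unit vectors $v$, of the volume of $\{\|z\|\le C_2+1:|v'\lambda(z)|\le x\}$. A nonzero polynomial vanishes only on a null set, so compactness gives $V(x)\to0$ as $x\to0$.

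For a small fixed $x$, tile $\mathbb R^r$ with cubes of side $xh$. By Chernoff's bound, each holds at most $Cx^rK$ units. A cube containing some $j\in J$ with $|v'\pi_j|\le x$ lies, after centering and rescaling, in the set defining $V(Cx)$. There are thus at most $CV(Cx)K$ such units. Choose $x$ to make this at most $c_2K/2$. Then $\sum_J(v'\pi_j)^2\ge c_2Kx^2/2$. ∎

**Lemma A.2.** *Under Assumptions 1 and 2, Assumption 3 holds for the pseudo-max distance. If Assumption 4 is added, it holds for the Euclidean distance.*

*Proof.* Every ball of radius $Ch$ around a sample point holds at least $K+1$ units. It therefore suffices to find $\varsigma$ with $a\lesssim h^\varsigma$ and a constant $\rho_0$ such that, with or without one deleted unit,

$$c\|\alpha_i-\alpha_j\|^\varsigma-Ca\le\rho_{ij}-\rho_0\le C\|\alpha_i-\alpha_j\|^\varsigma+Ca.$$

For the Euclidean distance, (F1), (F3) and (F4) give this with $\varsigma=2$ and $\rho_0=2\operatorname{tr}\Sigma^{\dagger\dagger}/p^\dagger$.

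For the pseudo-max distance, take $\varsigma=1$ and $\rho_0=0$, as in Feng (2020). Noise contributes $O(a)$, and the upper bound follows from Lipschitz continuity. For the lower bound, put

$$\Delta=\eta^\dagger(\alpha_i)-\eta^\dagger(\alpha_j),\qquad \phi(\alpha)=\Delta'\eta^\dagger(\alpha)/(\sqrt{p^\dagger}\|\Delta\|).$$

This function is bounded in $C^2$, and $\phi(\alpha_i)-\phi(\alpha_j)\gtrsim\|\alpha_i-\alpha_j\|$. Hence $\sup_{\mathcal A}\|\nabla\phi\|\gtrsim1$, and the Arzelà–Ascoli theorem gives $\sup_{\mathcal A}|\phi|\gtrsim1$. So $|\phi|\gtrsim1$ on a ball of fixed radius centered in $\mathcal A$. That ball contains a unit other than $i$, $j$ and the deleted one, which proves the lower bound. ∎

The next lemma reduces the whole effect of selection to one vector.

**Lemma A.3.** *Under Assumptions 1 and 2, let each $\mathcal N_i$ be an $\mathcal F$-measurable set of $K$ or $K-1$ units within $O(h)$ of $\alpha_i$. Define*

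$$R=\widehat Q_i(F'\widehat Q_i)^{-1},\qquad s_i=R'u_i^\ddagger.$$

*Then $\|R\|\lesssim p^{-1/2}$, $\|(I-P)R\|\lesssim\kappa p^{-1/2}$, and*

$$\widehat\mu_i-\mu(\alpha_i)=b_\mu's_i+O(\gamma+\kappa\|s_i\|),\qquad \widehat e_i-e(\alpha_i)=b_e's_i+O(\gamma+\kappa\|s_i\|).$$

*Proof.* By (F2), $\|E\|\lesssim\sqrt{Kp}\,\gamma$. By Lemma A.1 and Weyl's inequality, the $d$th singular value of $X$ is at least $c\sqrt{Kp}\,h^m$. Since $(I-P)X'=(I-P)E'$, we get $\|(I-P)\widehat Q_i\|\lesssim\kappa$. The smallest singular value of $F'\widehat Q_i$ is then at least $c\sqrt p$, which gives both bounds on $R$.

Fitted values are invariant to invertible linear changes of regressors. As $R'F=I$, we may use

$$\widehat\pi_j=\Upsilon^{-1}R'x_j^\ddagger=\pi_j+\Upsilon^{-1}R'E_j.$$

Put $\beta=\Upsilon b_\mu$ and $\mathfrak r_j=\beta'\widehat\pi_j-\mu(\alpha_j)$. From $\|ER\|_F^2\lesssim K\gamma^2$,

$$\sum_{j\in\mathcal N_i}\|\widehat\pi_j-\pi_j\|^2\lesssim K\kappa^2,\quad \sum_{j\in\mathcal N_i}\mathfrak r_j^2\lesssim K\gamma^2,\quad \mathfrak r_i=b_\mu's_i,\quad \|\widehat\pi_i\|\le1+\frac{\|s_i\|}{h^m}.\tag{1}$$

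The least squares coefficient is $\beta+L^{-1}\zeta$, where

$$L=\frac1K\sum_{j\in\mathcal N_i}(1-t_j)\widehat\pi_j\widehat\pi_j',\qquad \zeta=\frac1K\sum_{j\in\mathcal N_i}(1-t_j)\widehat\pi_j(\epsilon_j-\mathfrak r_j).$$

By Hoeffding's inequality given $\mathcal F$, every neighborhood has at least $cK$ controls. Lemma A.1 and (1) then give $L\succeq c_0I$. A conditional sub-Gaussian bound and Cauchy–Schwarz give $\|\zeta\|\lesssim\gamma$. The first expansion now follows from

$$\widehat\mu_i-\mu(\alpha_i)=b_\mu's_i+\widehat\pi_i'L^{-1}\zeta.\tag{2}$$

For the logit, the average score at $\Upsilon b_e$ is $O(\gamma)$ by the same argument, because the logistic function is Lipschitz. All but $O(K\kappa^2)$ neighbors have $\|\widehat\pi_j-\pi_j\|\le1$. Their indices are bounded on the unit ball around $\Upsilon b_e$, so Lemma A.1 and (1) make the average log-likelihood strongly concave there. Its unique maximizer is thus within $O(\gamma)$ of $\Upsilon b_e$. Evaluating at $\widehat\pi_i$ gives the second expansion. ∎

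**Lemma A.4.** *In Lemma A.3, suppose $\max_i\|s_i\|\le\bar s$ with probability approaching one, for a nonrandom $\bar s\to0$. Then $\widehat\sigma^2\to_{\mathbb P}\sigma^2$ and*

$$\widehat\theta-\theta=\mathbb E_n\varphi_i-\varrho^{-1}\mathbb E_n[\varrho_i(b_\mu's_i)(b_e's_i)]+O_{\mathbb P}(\gamma^2+\gamma\bar s)+o_{\mathbb P}(n^{-1/2}+\bar s^2).$$

*Proof.* Write $\delta_i=\widehat\mu_i-\mu(\alpha_i)$, $\tilde\delta_i=\exp(\widehat e_i)-\exp\{e(\alpha_i)\}$ and $v_i=t_i-\varrho_i$. Then

$$\widehat\varrho(\widehat\theta-\theta)=\varrho\,\mathbb E_n\varphi_i+\underbrace{\mathbb E_n\frac{v_i\delta_i}{1-\varrho_i}}_{T_1}+\underbrace{\mathbb E_n(1-t_i)\tilde\delta_i\epsilon_i}_{T_2}-\underbrace{\mathbb E_n(1-t_i)\tilde\delta_i\delta_i}_{T_3}.$$

Given $\mathcal F$ and the treatments, $T_2$ is centered with variance $o(1/n)$. Lemma A.3 and $\mathbb E[(1-t_i)\exp\{e(\alpha_i)\}\mid\mathcal F]=\varrho_i$ give

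$$T_3=\mathbb E_n[\varrho_i(b_\mu's_i)(b_e's_i)]+O_{\mathbb P}(\gamma^2+\gamma\bar s)+o_{\mathbb P}(\bar s^2).$$

For $T_1$, condition on $\mathcal F$, on the event where (1) holds and $\max_i\|s_i\|\le\bar s$. In (2), raise the eigenvalues of $L$ to at least $c_0$ before inverting. With probability approaching one this changes no $\delta_i$, and the modified inverse is bounded and Lipschitz in $L$.

Let $\nabla_k$ denote the change when $t_k$ switches from $0$ to $1$, with the $\epsilon_j$ held fixed. Put $\ell_k=\|\widehat\pi_k\|^2/K$ for $k\in\mathcal N_i$ and $\ell_k=0$ otherwise, so $\sum_k\ell_k\lesssim1$. Then

$$|\nabla_k\delta_i|\lesssim\|\widehat\pi_i\|\big(\ell_k\|\zeta\|+\sqrt{\ell_k/K}\,|\epsilon_k-\mathfrak r_k|\big).$$

Using $\mathbb E\|\zeta\|^2\lesssim\gamma^2$ and (1),

$$\mathbb E\delta_i^2+\sum_k\mathbb E(\nabla_k\delta_i)^2\lesssim(\gamma+\bar s)^2,\qquad \mathbb E|\nabla_i\delta_i|\lesssim\ell_i\lesssim K^{-1}+\kappa^2\bar s^2.$$

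Write $\delta_i=\bar\delta_i+v_i\nabla_i\delta_i$, where $\bar\delta_i$ is the mean of $\delta_i$ over $t_i$. For $i\ne k$, expanding $\bar\delta_i$ in $t_k$ and $\bar\delta_k$ in $t_i$ gives

$$\mathbb E[v_i\bar\delta_iv_k\bar\delta_k]=\mathbb E[v_i^2v_k^2\,\nabla_k\bar\delta_i\,\nabla_i\bar\delta_k].$$

By Cauchy–Schwarz and Jensen, $\sum_iv_i\bar\delta_i/(1-\varrho_i)$ has second moment $O(n(\gamma+\bar s)^2)$. Hence

$$T_1=o_{\mathbb P}(n^{-1/2})+O_{\mathbb P}(K^{-1}+\kappa^2\bar s^2).$$

Since $K^{-1}\le\gamma^2$ and $\widehat\varrho\to_{\mathbb P}\varrho$, the expansion follows. Uniform consistency of the fits and the law of large numbers give $\widehat\sigma^2\to_{\mathbb P}\sigma^2$. ∎

### A.3 Proof of Theorem 4.1

By Lemmas A.2 and A.3, it suffices to prove

$$\|s_i\|\lesssim a+\tau\ \text{ for all }i,\qquad s_i=\omega h^{-m-2}\chi(\alpha_i)+O(a)+o(\tau)\ \text{ in cases (a) and (b)}.\tag{3}$$

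Assumption 4 implies $\sqrt{\log n/K}\lesssim a$ and $(h+a/h^2)\log n\to0$. For $j\ne i$, define

$$D_j=\frac{\|\eta^\dagger(\alpha_j)-\eta^\dagger(\alpha_i)\|^2}{p^\dagger},\quad Z_j=\frac{\|u_j^\dagger\|^2-\operatorname{tr}\Sigma^{\dagger\dagger}-2u_j^{\dagger\prime}u_i^\dagger}{p^\dagger},\quad W_j=\frac{u_j^{\ddagger\prime}u_i^\ddagger}{p^\ddagger}.$$

By (F1), (F3) and (F4), $|Z_j|+|W_j|\lesssim a$. Up to a term not depending on $j$,

$$\rho_{ij}=D_j+Z_j+O(a\sqrt{D_j}).\tag{4}$$

**Step 1: Geometry of the neighborhood.** Let $M(w)=\mathbb E[\pi_j1\{D_j\le w\}\mid\alpha_i]$. Its first coordinate is the distribution function of $D_j$.

Along the ray $\alpha_i+xG^{-1/2}\vartheta$ with $\|\vartheta\|=1$, we have $D=x^2(1+O(x))$ and $\partial_xD=2x(1+O(x))$. Let $\alpha_{w,\vartheta}$ be the nearby point of this ray where $D=w$, and set $f=0$ off $\mathcal A$. In polar coordinates, $M$ is Lipschitz on $w\asymp h^2$, with

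$$\dot M(w)=\frac{w^{r/2-1}}{2\sqrt{\det G}}\int_{\|\vartheta\|=1}(1+O(h))\,\lambda\Big(\frac{\alpha_{w,\vartheta}-\alpha_i}h\Big)f(\alpha_{w,\vartheta})\,d\vartheta=O(h^{r-2}).\tag{5}$$

By Chernoff's bound, the $(K-1)$th smallest $D_j$ has order $h^2$. The matching cutoff on the scale of (4) differs from it by $O(a)=o(h^2)$. Round the cutoff to a point $w$ of a fixed grid with mesh $ha$. The grid has $O(n)$ relevant points, so the concentration bounds below hold at all of them. By (4), (5) and Chernoff's bound:

* $\mathcal N_i\setminus\{i\}$ differs from $J_w=\{j\ne i:D_j\le w\}$ in $O(Ka/h^2)$ units.
* It differs from $\{j\ne i:D_j+Z_j\le w\}$ in $O(Ka/h)$ units. Such units satisfy $|D_j+Z_j-w|\lesssim ha$ and $|Z_j|\lesssim a$, and $D_j$ is independent of $Z_j$ given $(\alpha_i,u_i)$.

**Step 2: An equation for $s_i$.** Let $\widehat\Pi=XR\Upsilon^{-1}$. The columns of $X'\widehat\Pi$ lie in the span of $R$, and $F'R=I$. Therefore $\widehat\Pi'X=(\widehat\Pi'XF)R'$. Applying both sides to $(I-P)u_i^\ddagger$ gives

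$$\widehat\Pi'E(I-P)u_i^\ddagger=(\widehat\Pi'XF)\{s_i-(F'F)^{-1}F'u_i^\ddagger\}.$$

Put $S=\Pi'\Pi/K$. Since $XF=p^\ddagger\{\Pi+EF(F'F)^{-1}\Upsilon^{-1}\}\Upsilon\Gamma$, we have

$$\widehat\Pi'XF=Kp^\ddagger\{S+O(\kappa)\}\Upsilon\Gamma.$$

By (F1), $(F'F)^{-1}F'u_i^\ddagger=O(a)$ and $\|Pu_i^\ddagger\|\lesssim\sqrt{\log n}$.

Divide the left side of the equation by $Kp^\ddagger$. The terms involving $Pu_i^\ddagger$ and $\xi_j'u_i^\ddagger$ contribute $O(\gamma a)$. The row of unit $i$, if present, contributes $O(\|\widehat\pi_i\|/K)$. What remains is $K^{-1}\sum\widehat\pi_jW_j=\mathsf a+\Upsilon^{-1}R'\mathsf v$, where

$$\mathsf a=\frac1K\sum_{j\in\mathcal N_i\setminus\{i\}}\pi_jW_j,\qquad \mathsf v=\frac1K\sum_{j\in\mathcal N_i\setminus\{i\}}E_jW_j.$$

Using (1), we obtain

$$s_i=\Gamma^{-1}\Upsilon^{-1}\{S+O(\kappa)\}^{-1}\mathsf a+O\big(a+\kappa^2\|s_i\|+h^{-2m}\|R'\mathsf v\|\big).\tag{6}$$

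**Step 3: The term $R'\mathsf v$ is negligible.** Use $E_j=\xi_j+u_j^\ddagger$ and $R=F(F'F)^{-1}+(I-P)R$ to split it into three parts.

First, consider $K^{-1}\sum R'\xi_jW_j$. Over $J_w$, the summands are independent and centered given the confounders and $u_i$. Each coordinate of $K^{-1}\sum_{J_w}\xi_jW_j$ is thus $O(h^{m+1}a/\sqrt K)$. The exceptional units of Step 1 add $O(h^{m-1}a^2)$ to each coordinate. Since $\|R\|\lesssim p^{-1/2}$, this part is $O(h^{m-1}a^2)$.

Second, consider $K^{-1}\sum(F'F)^{-1}F'u_j^\ddagger W_j$. Under the same conditioning, the summands over $J_w$ are independent and sub-exponential with scale $O(1/p)$. Their mean is

$$(F'F)^{-1}F'\Sigma^{\ddagger\ddagger}u_i^\ddagger/p^\ddagger=O(a/p)$$

by (F1). Bernstein's inequality bounds their contribution by $O(a/p)$. The exceptional units add $O(a^3/h^2)$.

Third, (F2) bounds the part involving $(I-P)R$ by a constant times

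$$\kappa p^{-1/2}\cdot K^{-1}\cdot\sqrt{Kp}\,a\cdot\sqrt K\,a=\kappa a^2.$$

As $m\le2$, these bounds give

$$h^{-2m}\|R'\mathsf v\|\lesssim\tau\,(h+a/h^2)\log n=o(\tau).\tag{7}$$

**Step 4: The selection effect.** Condition on $(\alpha_i,u_i)$, with $\|u_i\|\lesssim\sqrt p$. Let $I_j$ indicate $|Z_j|+|W_j|\le Ca$. For large $C$, all $I_j$ equal one with probability approaching one, and inserting $I_j$ changes the moments below by $O(n^{-3})$.

By Step 1, $\mathsf a$ is within $O(a^2/h)$ of

$$K^{-1}\sum_{j\ne i}\pi_jW_jI_j1\{D_j+Z_j\le w\}.$$

The summands are i.i.d., bounded by $Ca$, and nonzero with probability $O(h^r)$. By Bernstein's inequality, this quantity is within $O(a^2)$ of its mean. Integrating over $\alpha_j$ first,

$$\mathsf a=\frac{n-1}K\,\mathbb E[W_jI_jM(w-Z_j)]+o\Big(\frac1{ph^2}\Big).$$

Now $\mathbb EW_j=0$, $\mathbb E|W_jZ_j|\lesssim1/p$, and

$$\mathbb E[W_jZ_j]=\frac{u_i^{\ddagger\prime}\mathsf m-2u_i^{\ddagger\prime}\Sigma^{\ddagger\dagger}u_i^\dagger}{p^\dagger p^\ddagger},\qquad \mathsf m=\operatorname{Cov}(u_j^\ddagger,\|u_j^\dagger\|^2).$$

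Cauchy–Schwarz and (F4) give $\|\mathsf m\|\lesssim\sqrt p$. Then (F1) and (F4) give $\mathbb E[W_jZ_j]=-2\omega+O(a/p)$.

Subtracting $M(w)$ inside the expectation and using (5) shows that $\|\mathsf a\|\lesssim1/(ph^2)$ for every unit. With (6) and (7), this proves the first part of (3).

**Step 5: The constant.** In case (a), let $\mathsf z$ be uniform on the unit ball, let $\mathsf s$ be uniform on the unit sphere, and put $v=v_r$. In case (b), where $\alpha_i=o(h)$, let $\mathsf z$ be uniform on $[0,1]$ and put $\mathsf s=v=1$. Define

$$w_*=h^2\Big(\frac{\sqrt{\det G}}{vf(\alpha_i)}\Big)^{2/r},\qquad \pi_*(z)=\lambda(\sqrt{w_*}\,G^{-1/2}z/h).$$

Uniform continuity of $f$, Bernstein's inequality and Step 1 give

$$w/w_*\to1,\qquad S=\mathbb E[\pi_*(\mathsf z)\pi_*(\mathsf z)']+o(1).$$

By (5), $h^{-r}\dot M=r\,\mathbb E\pi_*(\mathsf s)/(2w_*)+o(h^{-2})$ on $[w-Ca,w+Ca]$. Step 4 therefore yields

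$$\mathsf a=\frac{\omega r}{w_*}\mathbb E\pi_*(\mathsf s)+o\Big(\frac1{ph^2}\Big).$$

Let $\mathcal P$ be the polynomial of degree at most $m$ such that $\mathbb E[\mathcal P(\mathsf z)\mathcal Q(\mathsf z)]=r\,\mathbb E\mathcal Q(\mathsf s)$ for every polynomial $\mathcal Q$ of degree at most $m$. It is

$$\mathcal P(z)=\frac{(r+2)(r+4)}2\|z\|^2-\frac{r(r+2)}2\ \text{ in (a)},\qquad \mathcal P(z)=6z-2\ \text{ in (b)}.$$

To check (a), use rotation invariance to reduce to $\mathcal Q=1$ and $\mathcal Q=\|z\|^2$, and apply $\mathbb E\|\mathsf z\|^k=r/(r+k)$. To check (b), take $\mathcal Q=1$ and $\mathcal Q=z$.

Up to $o(\tau)$, the vector $\Upsilon^{-1}S^{-1}\mathsf a$ thus lists the coefficients, in the basis $\lambda(\alpha-\alpha_i)$, of

$$\frac{\omega}{w_*}\,\mathcal P\big(G^{1/2}(\alpha-\alpha_i)/\sqrt{w_*}\big).$$

The constant term is $O(\omega/h^2)=o(\tau)$. The terms of degree $m$ have coefficient vector $\omega h^{-m-2}\Gamma\chi(\alpha_i)$. Substituting into (6) completes the proof of (3). ∎

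### A.4 Proof of Theorem 4.2

Apply Lemma A.4 with $\bar s=C(a+\tau)$. The fraction of units within $C_1h$ of the boundary is $O_{\mathbb P}(h)$. By (3) and the law of large numbers,

$$\varrho^{-1}\mathbb E_n[\varrho_i(b_\mu's_i)(b_e's_i)]=\omega^2h^{-8}\mathsf B+O_{\mathbb P}(\gamma^2+\gamma\tau)+o_{\mathbb P}(\tau^2).$$

Since $\gamma=o(n^{-1/4})$, we have $\gamma^2+\gamma\tau=o(n^{-1/2}+\tau^2)$. This proves (a).

Under the conditions of (b), the $t$-statistic is an asymptotically standard normal variable plus a nonrandom shift of exact order $\sqrt n\tau^2$, up to $o_{\mathbb P}(1+\sqrt n\tau^2)$. Along any subsequence on which the shift has a nonzero limit, finite or infinite, limiting coverage is below the nominal level. Coverage is therefore nominal exactly when $\sqrt n\tau^2\to0$, and it tends to zero when $\sqrt n\tau^2\to\infty$. ∎

### A.5 Proof of Theorem 4.3

Applying Assumption 3 twice places the borrowed neighborhood within $2C_0h$ of $\alpha_i$, so Lemma A.3 applies.

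For each $k\ne i$, compute the $K$-NN set of $k$ with unit $i$ deleted. Let $\widehat Q_{ik}$ be its matrix of leading right singular vectors, and put

$$R_{ik}=\widehat Q_{ik}\{F(\alpha_i)'\widehat Q_{ik}\}^{-1},$$

or zero if the inverse does not exist. These matrices depend only on the confounders and $(u_j)_{j\ne i}$. By (F1),

$$\|R_{ik}'u_i^\ddagger\|\lesssim\|R_{ik}\|\sqrt{\log n}\quad\text{simultaneously for all }i\text{ and }k.$$

In particular, this holds at the data-dependent index $k=k(i)$, where Lemma A.3 gives $\|R_{ik}\|\lesssim p^{-1/2}$. Hence $\max_i\|s_i\|\lesssim a\le\gamma$.

Lemma A.3 now gives (a). Lemma A.4 with $\bar s=Ca$, the central limit theorem and Slutsky's theorem give (b). ∎
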